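\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\UU}{\mathcal U}
\newcommand{\Reach}{\mathcal R}
\newcommand{\SU}{\mathcal{SU}}
\newcommand{\mm}{\mathfrak m}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Attainable propagators of a quantum rotor]
{Beyond approximate controllability:\\ the attainable propagators of a planar quantum rotor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The propagators attainable by a finite dimensional quantum system form a
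group. We determine what becomes of this fact for the Schr\"odinger equation
on the circle, controlled by a real potential that depends freely on time and
position. For square integrable potentials and every time $T>0$ we give a
necessary and sufficient condition for a unitary operator to be exactly a
propagator. Once the free motion is factored out, these operators form a
group, which grows until $T=\pi$ and is constant afterwards. Exact control has
a sharp regularity threshold. For each $s<1/2$, every gate of determinant one
on finitely many levels is realized exactly, in any time and with all other
levels moving freely, by a continuous potential that is $s$-H\"older in space.
No such gate except the identity is realized by a potential in
$L^2_tH^{1/2}_x$, because in that class the propagator determines the $L^2$
norm of the mean-zero part of the potential.
\end{abstract}

\maketitle
\tableofcontents

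\section{Background on the control of propagators}

Many tasks in quantum control prescribe the fate of more than one wave
function. A logic gate has to act correctly on every input. A molecule at
positive temperature occupies infinitely many rotational levels, and one field
acts on all of them~\cite{KLS}. The object to be controlled is then the
propagator.

For finitely many levels, Turinici~\cite{T} settled the exact controllability
of the propagator for Hamiltonians $H_0+\sum_{k=1}^LF_k(\epsilon(t))\mu_k$,
with arbitrary linearly independent functionals and an arbitrary set of
control values. His proof turns on a reversibility property: whatever one pulse
does, a later pulse can undo. He also warned that conclusions drawn from a
truncated model need not hold for the Schr\"odinger equation itself. This
leaves two questions for the untruncated equation. Which unitary operators are
exactly attainable? Can a pulse still be undone?

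We answer both for the planar rotor, that is, for a particle on a circle, when
the control is a real potential $V(t,x)$. Throughout, $V$ has zero mean in $x$
and the free motion is factored out of the propagator.

\begin{enumerate}
\item For $V\in L^2_{t,x}$ and each $T>0$, the attainable set is a group, and
it is described by three explicit conditions on the matrix of the target
(Theorem~\ref{thm:main}). It contains every unitary trace class perturbation of
the identity with determinant one.
\item For each $s<1/2$, every gate of determinant one on finitely many levels
is exactly attainable, in any time, with $V\in C_tC^s_x$
(Theorem~\ref{thm:holder}).
\item For $V\in L^2_tH^{1/2}_x$, the fluence $\iint V^2$ can be computed from
the propagator. In this class no nonzero pulse can be undone, and no gate on
finitely many levels is attainable except the identity
(Theorem~\ref{thm:rigid}).
\end{enumerate}

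Consequences for density matrices, wave functions and Floquet operators are
drawn in Section~\ref{sec:appl}.

\section{Background on attainable sets}

Let $\TT=\RR/2\pi\ZZ$ carry the measure $dx/2\pi$. Put $e_k=e^{ikx}$,
$D=-i\partial_x$ and $H_0=D^2$. The system is
\begin{equation}\label{eq:schr}
i\partial_t\Psi=\bigl(H_0+V(t,x)\bigr)\Psi,\qquad
V(t,x)=\sum_m V_m(t)e^{imx}\in\RR .
\end{equation}
The mean $V_0$ only multiplies the propagator by a phase, which it can set at
will. We therefore take as admissible class
\[
\UU_T=\{V\in L^2((0,T)\times\TT;\RR):\ V_0=0\},
\]
with norm $\|V\|$. We call $V_m$ the mode $m$ of $V$.

Let $V$ be bounded and let $U_V(b,a)$ be the propagator of~\eqref{eq:schr}.
For $I=[a,b]$ set
\[
S_V(I)=e^{ibH_0}U_V(b,a)e^{-iaH_0},\qquad S_V=S_V([0,T]).
\]
This is the propagator of $\widetilde V(t)=e^{itH_0}V(t)e^{-itH_0}$.
Lemma~\ref{lem:sew} extends $S_V$ by continuity to all of $\UU_T$, and this
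extension is what we mean by the propagator of an unbounded potential.

\begin{defn}
The attainable set at time $T$ is $\Reach_T=\{S_V:V\in\UU_T\}$. A
\emph{finite gate} is a unitary operator of determinant one that fixes all but
finitely many of the $e_k$.
\end{defn}

\subsection{Finite dimensional systems}

On a compact connected Lie group, the system
$\dot x=\sum_{k=1}^LF_k(\epsilon)B_kx$ with linearly independent $F_k$ is exactly
controllable if and only if the $B_k$ generate the Lie algebra. This is the
main theorem of~\cite{T}, and it extends the bilinear criterion of~\cite{JS}.
Compactness supplies the inverses, and a control at which the endpoint map is a
submersion turns density into exactness.

Equation~\eqref{eq:schr} has this form with $L=\infty$. The control value is the
profile $V(t,\cdot)$, the functionals are its Fourier coefficients, and the
couplings are $\cos mx$ and $\sin mx$. The group is no longer compact, and both
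steps of the argument have to be replaced.

\subsection{Infinite dimensional systems}

With finitely many bounded couplings and square integrable amplitudes, the
states attainable from a given one lie in a countable union of compact
sets~\cite{BMS}. The attainable propagators then cannot act transitively on the
unit sphere, which is the reason for allowing $L=\infty$. On Euclidean space an
obstruction of this kind persists for general time dependent
potentials~\cite{Lam}.

The positive results are of three types. Approximate controllability is known
for the planar rotor with two fields~\cite{BCCS}, and in small time for several
models~\cite{BP}. Exact controllability holds for one sufficiently regular wave
function, locally on an interval~\cite{B,BL} and globally on the circle with
five control potentials~\cite{N}; on an interval it holds for any finite number
of regular wave functions, for a generic dipole~\cite{MN}. Finally, finite
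dimensional projections of the dynamics can be controlled
exactly~\cite{Du,BCC}, in~\cite{BCC} with a nonlinear dependence on the
control. These works use finitely many controls, a restriction that we do not
impose. Their conclusions are approximate, or concern finitely many states or a
projection. We know of no earlier description of the exact set of propagators
of a Schr\"odinger equation controlled by a general potential.

Several of our tools are borrowed. Schatten class bounds for time averages of
$\widetilde V$ are dual to the orthonormal Strichartz estimates
of~\cite{FLLS,Nak}; for the mean-zero version on the circle see~\cite{HR}.
Lemma~\ref{lem:sew} is a multiplicative sewing argument~\cite{FPM}. Removing an
error by the quadratic effect of faster and faster oscillations is the method
of Nash~\cite{Nash}, and placing successive corrections in shrinking time
windows is common in control theory~\cite{Mar}. The threshold in
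Section~\ref{sec:reg} is analogous to Onsager's for the Euler
equations~\cite{CET,Is}.

\subsection{Notation}

Scalar products are linear in the second argument, and $ab^*$ is the operator
$f\mapsto\langle b,f\rangle a$. We write $K_{jk}=\langle e_j,Ke_k\rangle$ and
call $(K_{k+m,k})_k$ the diagonal $m$ of $K$. An operator has bandwidth $d$ if
its diagonals with $|m|>d$ vanish. The operator, Hilbert--Schmidt and trace
norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. For functions,
$\|\cdot\|_\infty$ is the supremum norm. Products over time intervals have the
later factors on the left. We put
\[
\SU=\{g\text{ unitary}:\ \|g-\Id\|_1<\infty,\ \det g=1\}.
\]
This is a normal subgroup of the unitary group, closed for the trace norm.

We use standard facts from~\cite{Si}: $\|AB\|_1\le\|A\|_2\|B\|_2$, the
commutator of two Hilbert--Schmidt operators has trace zero, and each diagonal
of a trace class operator is summable. The regularized determinant
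$\det_2(\Id+A)=\det((\Id+A)e^{-A})$ is continuous for $\|\cdot\|_2$, and
\[
{\det}_2\bigl((\Id+A)(\Id+B)\bigr)
={\det}_2(\Id+A)\,{\det}_2(\Id+B)\,e^{-\tr AB}.
\]
Hence, for $A$ Hilbert--Schmidt with summable main diagonal, von Koch's
determinant
\begin{equation}\label{eq:koch}
\Delta(\Id+A):={\det}_2(\Id+A)\,e^{\sum_kA_{kk}}
=\lim_{n\to\infty}\det(\delta_{jk}+A_{jk})_{|j|,|k|\le n}
\end{equation}
is well defined and multiplicative. It equals $\det(\Id+A)$ if $A$ is trace
class.

\section{Criterion for square integrable potentials}\label{sec:L2}

The first order term of $S_V(I)$ is $-iX_V(I)$, where
$X_V(I)=\int_I\widetilde V\,dt$ has entries
\[
X_V(I)_{k+m,k}=\int_IV_m(t)e^{i(m^2+2km)t}\,dt .
\]
Write $X_V=X_V([0,T])$ and $\mm_T=\{X_V:V\in\UU_T\}$. We describe this real
vector space first. We then show that everything beyond first order lies in
$\SU$, and that all of $\SU$ is reached, first approximately and then exactly.

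\begin{lem}\label{lem:lin}
\begin{enumerate}
\item For $m\ne0$ and $f\in L^2(I)$,
\[
\sum_k\Bigl|\int_If(t)e^{i(m^2+2km)t}dt\Bigr|^2
\le\Bigl(|I|+\frac\pi{|m|}\Bigr)\int_I|f|^2 .
\]
\item Let $Z$ be Hermitian and Hilbert--Schmidt, with $Z_{jk}=0$ for
$|j-k|<\pi/|I|$. There is a real potential $h$ supported in $I$ with $X_h(I)=Z$
and $\|h\|^2\le2\|Z\|_2^2/|I|$. Its mode $m$ vanishes if the diagonal $m$ of $Z$
does.
\item $\mm_T$ consists of the Hermitian Hilbert--Schmidt operators $X$ with zero
main diagonal such that $\sum_kX_{k+m,k}e^{-2imkt}=0$ a.e.\ on $(T,\pi/m)$ for
each integer $1\le m<\pi/T$.
\end{enumerate}
\end{lem}

\begin{proof}
For (1), periodize $fe^{im^2t}1_I$ with period $\pi/|m|$ and apply Parseval's
identity. At almost every point at most $1+|I||m|/\pi$ translates overlap, so
Cauchy--Schwarz gives the bound.

For (2), let $I_m$ be the longest initial subinterval of $I$ whose length is a
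multiple of $\pi/|m|$. Then $|I_m|\ge|I|/2$ for $|m|\ge\pi/|I|$. Set
\[
h_m(t)=\frac{1_{I_m}(t)}{|I_m|}\sum_kZ_{k+m,k}e^{-i(m^2+2km)t}.
\]
The exponentials are orthogonal on $I_m$, and $h_{-m}=\overline{h_m}$.

For (3), the diagonals with $|m|\ge\pi/T$ are arbitrary by (2). For
$1\le m<\pi/T$, Fourier inversion on $(0,\pi/m)$ reads
\begin{equation}\label{eq:inv}
\sum_k(X_V)_{k+m,k}e^{-2imkt}=\frac\pi m\,V_m(t)e^{im^2t}1_{[0,T]}(t),
\end{equation}
which gives both inclusions.
\end{proof}

The constant in (1) does not tend to zero with $|I|$. Commutators do better,
because potentials taken at equal times commute.

\begin{lem}\label{lem:comm}
If $V,V'\in\UU_T$ vanish outside a common interval $[a,a+\ell]\subset[0,T]$, then
\[
\|[X_V,X_{V'}]\|_1\le C_T\,\ell^{1/6}\|V\|\,\|V'\| .
\]
\end{lem}

\begin{proof}
Call the mode $m$ low if $|m|\le\ell^{-1/3}$, and high otherwise. By
Lemma~\ref{lem:lin}, $\|X_V\|_2\le C_T\|V\|$, and the high modes contribute at
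most $C_T\ell^{1/6}\|V\|$ to this norm. This settles the terms with a high
factor.

Let $m,n$ be low, and put $\Gamma_m(t)=e^{itH_0}e^{imx}e^{-itH_0}$. Evaluation on
$e_k$ gives
\[
\Gamma_n(s)\Gamma_m(t)=e^{2imn(s-t)}\Gamma_m(t)\Gamma_n(s).
\]
Let $A=\int V_m\Gamma_m\,dt$ and $B=\int V'_n\Gamma_n\,ds$. Then $BA=A'B'$, where
$A'$ and $B'$ are the same integrals with the extra factors $e^{-2imn(t-a)}$ and
$e^{2imn(s-a)}$. These factors are within $2|mn|\ell$ of $1$. Since
$[A,B]=(A-A')B+A'(B-B')$ and $\ell\le\min(1/|m|,1/|n|)$, Lemma~\ref{lem:lin}
yields
\[
\|[A,B]\|_1\le C\ell\,|mn|^{1/2}\|V_m\|_{L^2}\|V'_n\|_{L^2}.
\]
By Cauchy--Schwarz the sum over low $m,n$ is at most $C\ell^{1/3}\|V\|\|V'\|$.
\end{proof}

Cut $I$ into $2^p$ equal intervals $J$, and let $S^p_V(I)$ be the product of the
operators $e^{-iX_V(J)}$.

\begin{lem}\label{lem:sew}
For $V\in\UU_T$ and $I\subset[0,T]$, the operators $S_V^p(I)$ converge to a
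unitary operator $S_V(I)$, and
\begin{equation}\label{eq:sew}
\|S_V(I)-S^p_V(I)\|_1\le C_T(2^{-p}|I|)^{1/6}\|V1_I\|^2,\qquad
S_V(I)\in e^{-iX_V(I)}\SU .
\end{equation}
For bounded $V$ this is the propagator defined above. The map
$V\mapsto S_V(I)-\Id$ is continuous from $\UU_T$ to the Hilbert--Schmidt
operators.
\end{lem}

\begin{proof}
Let $A,B$ be Hermitian and Hilbert--Schmidt. The function
$F(u)=e^{iu(A+B)}e^{-iuA}e^{-iuB}$ satisfies
\begin{equation}\label{eq:F}
F'(u)=e^{iu(A+B)}\int_0^ue^{-ivA}[B,A]e^{-i(u-v)A}dv\;e^{-iuB}.
\end{equation}
So $\|F'(u)\|_1\le u\|[A,B]\|_1$ and $\tr(F'F^{-1})=u\tr[B,A]=0$. It follows that
\begin{equation}\label{eq:trotter}
\|e^{-iA}e^{-iB}-e^{-i(A+B)}\|_1\le\tfrac12\|[A,B]\|_1,\qquad
e^{-iA}e^{-iB}\in e^{-i(A+B)}\SU .
\end{equation}
Apply this to the two halves of each $J$. Lemma~\ref{lem:comm} and the unitary
invariance of the trace norm give
\[
\|S_V^{p+1}(I)-S_V^p(I)\|_1\le C_T(2^{-p}|I|)^{1/6}\sum_J\|V1_J\|^2 .
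\]
Also $S_V^{p+1}(I)\in S_V^p(I)\SU$, because $\SU$ is normal. Summation over $p$
proves~\eqref{eq:sew}.

Each $S^p_V(I)$ is continuous in $V$ for $\|\cdot\|_2$, and the convergence is
uniform on bounded sets, so the limit is continuous. If $V$ is bounded, the
propagator over $J$ differs from $e^{-iX_V(J)}$ by $O(|J|^2)$ in operator norm.
This identifies the limit.
\end{proof}

By approximation with bounded potentials, $S_V(I)=S_{V1_I}$, and $S_V(I)$ is
multiplicative over adjacent intervals. In the same way
$e^{-itH_0}S_V([0,t])\Psi_0$ belongs to $C([0,T];L^2)$ and
solves~\eqref{eq:schr} in the sense of distributions.

We will produce phases by short excursions to a distant level. Write
$Z(w,c)=wc^*+cw^*$.

\begin{lem}\label{lem:su2}
Let $a,b$ be orthonormal and $|\theta|\le\pi/4$. There are
$w_1,\dots,w_6\in\operatorname{span}(a,b)$ of norm at most $4|\theta|^{1/2}$ such
that, for every unit vector $c\perp a,b$,
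\begin{equation}\label{eq:elem}
e^{-i\theta(aa^*-bb^*)}=e^{-iZ(w_6,c)}\cdots e^{-iZ(w_1,c)} .
\end{equation}
Every $g\in\SU$ is a product, convergent in trace norm, of operators of this form
with $\sum|\theta|\le\frac\pi2\|g-\Id\|_1$. For a finite gate the product can be
taken finite, with all $a,b$ trigonometric polynomials.
\end{lem}

\begin{proof}
The left side of~\eqref{eq:elem} equals
$e^{-i\theta(aa^*-cc^*)}e^{i\theta(bb^*-cc^*)}$. It is therefore enough to write
$e^{-i\theta\sigma_z}$ as a product of three exponentials of off-diagonal
$2\times2$ matrices, where $\sigma_x,\sigma_y,\sigma_z$ are the Pauli matrices.
Taking inverses, we may assume $\theta\ge0$. Let $t\in[0,\pi/4]$ satisfy
$\tan^2t=\tan\theta$, so that $t\le\sqrt{2\theta}$. Then
\[
e^{-it\sigma_x}e^{-it\sigma_y}
=\cos^2t-i\sin^2t\,\sigma_z-i\sin t\cos t\,(\sigma_x+\sigma_y).
\]
After multiplication on the left by $e^{i\theta\sigma_z}$, this element of
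$SU(2)$ has positive diagonal. It is then $e^{iZ}$ with $Z$ Hermitian,
off-diagonal and of norm $\arcsin(\sqrt2\sin t\cos t)\le\pi\sqrt\theta$. Thus
$e^{-i\theta\sigma_z}=e^{-it\sigma_x}e^{-it\sigma_y}e^{-iZ}$.

Let $(a_n)_{n\ge1}$ be an orthonormal eigenbasis of $g$, with eigenvalues
$e^{-i\theta_n}$ and $|\theta_n|\le\pi$. Then
$\sum|\theta_n|\le\frac\pi2\|g-\Id\|_1$ and $\sum\theta_n\in2\pi\ZZ$. Hence
$g=\prod_{n\ge2}e^{-i\theta_n(a_na_n^*-a_1a_1^*)}$. Split each factor into four
equal ones. For a finite gate, choose the $a_n$ to be trigonometric polynomials.
\end{proof}

Here is the approximate form of the result. Its cost does not depend on the
accuracy, nor on the potential already present.

\begin{thm}\label{thm:approx}
There is an absolute constant $C$ with the following property. Let
$V\in\UU_T$, $g\in\SU$ and $\ve,M>0$. There is $h\in\UU_T$ with finitely many
nonzero modes, all with $|m|\ge M$, such that
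\[
\|h\|^2\le\frac CT\|g-\Id\|_1,\qquad S_{V+h}\in S_V\SU,\qquad
\|S_{V+h}-S_Vg\|_1\le\ve .
\]
\end{thm}

\begin{proof}
Suppose first that $g$ is of the form~\eqref{eq:elem}. Let $N=2^p\ge8$. Add two
trivial factors, and split each of the eight factors into $N/8$ equal ones. With
a new meaning of $w_\nu$ this gives
\[
g=e^{-iZ(w_N,c)}\cdots e^{-iZ(w_1,c)},\qquad\|w_\nu\|\le32|\theta|^{1/2}/N,
\]
for every unit vector $c\perp a,b$. Cut $[0,T]$ into equal intervals
$I_1,\dots,I_N$. Put $X_\nu=X_V(I_\nu)$, $\Pi_0=\Id$ and
$\Pi_\nu=e^{-iX_\nu}\Pi_{\nu-1}$. The following product telescopes:
\begin{equation}\label{eq:track}
\prod_{\nu=1}^Ne^{-iX_\nu}e^{-iZ(\Pi_{\nu-1}w_\nu,\,\Pi_{\nu-1}c)}=\Pi_Ng .
\end{equation}

Since $e_n\to0$ weakly, there are unit vectors $c_n\perp a,b$ with
$\|c_n-e_n\|\to0$. Since $\Pi_\nu-\Id$ is compact, also
$\|\Pi_\nu c_n-e_n\|\to0$. Let $f_\nu$ be a long Fourier partial sum of
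$\Pi_{\nu-1}w_\nu$. Then take $n$ large, $c=c_n$ and $Z_\nu=Z(f_\nu,e_n)$. We can
arrange that
\[
\sum_\nu\|Z_\nu-Z(\Pi_{\nu-1}w_\nu,\Pi_{\nu-1}c)\|_1\le\ve/2
\]
and that $(Z_\nu)_{jk}=0$ for $|j-k|<\max(M,\pi N/T)$. Lemma~\ref{lem:lin}(2)
gives $h$ with $X_h(I_\nu)=Z_\nu$ for all $\nu$ and
\[
\|h\|^2\le\frac{2N}T\sum_\nu2\|f_\nu\|^2\le\frac{2^{12}|\theta|}T .
\]
Now $S^p_{V+h}([0,T])=\prod_\nu e^{-i(X_\nu+Z_\nu)}$ and $S^p_V([0,T])=\Pi_N$.
Combining \eqref{eq:sew}, \eqref{eq:trotter}, Lemma~\ref{lem:comm}
and~\eqref{eq:track}, we get
\[
\|S_{V+h}-S_Vg\|_1\le\ve/2+C_TN^{-1/6}(\|V\|+\|h\|)^2 .
\]
The bound on $\|h\|$ does not involve $N$, so the right side is at most $\ve$ if
$N$ was chosen large. The operator $X_h$ is a finite matrix of trace zero. Hence
$S_{V+h}\in S_V\SU$, by \eqref{eq:sew} and~\eqref{eq:trotter}.

For general $g$, truncate the product of Lemma~\ref{lem:su2} and treat its
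factors one after the other, adding each correction to $V$. Give each correction
modes higher than those of all earlier corrections. The corrections are then
orthogonal, so their squared norms add.
\end{proof}

We can now state the exact criterion.

\begin{thm}\label{thm:main}
Let $T>0$. For a unitary operator $S$ on $L^2(\TT)$ the following are equivalent.
\begin{enumerate}
\item[(a)] $S\in\Reach_T$.
\item[(b)] $S=e^{-iX}g$ with $X\in\mm_T$ and $g\in\SU$.
\item[(c)] The matrix of $S$ passes three tests:
\begin{enumerate}
\item[(C1)] $\sum_{j\ne k}|S_{jk}|^2<\infty$ and $\sum_k|S_{kk}-1|<\infty$;
\item[(C2)] $\det(S_{jk})_{|j|,|k|\le n}\to1$ as $n\to\infty$;
\item[(C3)] for each integer $1\le m<\pi/T$, the function
$\sum_kS_{k+m,k}e^{-2imkt}$ agrees a.e.\ on $(T,\pi/m)$ with an absolutely
convergent Fourier series of period $\pi/m$.
\end{enumerate}
\end{enumerate}
The set $\Reach_T$ is a group. It is strictly increasing in $T$ on $(0,\pi]$ and
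constant for $T\ge\pi$. Moreover, for all $V\in\UU_T$ and $g\in\SU$ there is
$h\in\UU_T$ with
\begin{equation}\label{eq:exact}
S_{V+h}=S_Vg,\qquad\|h\|^2\le\frac CT\|g-\Id\|_1,
\end{equation}
where $C$ is an absolute constant.
\end{thm}

\begin{proof}
We start with~\eqref{eq:exact}, and may assume $g\ne\Id$. Put $V^0=V$ and
$g_0=g$. Apply Theorem~\ref{thm:approx} to $(V^q,g_q)$ with
$\ve=4^{-q-1}\|g-\Id\|_1$, and call the result $h^q$. Set
\[
V^{q+1}=V^q+h^q,\qquad g_{q+1}=S_{V^{q+1}}^{-1}S_{V^q}g_q\in\SU .
\]
Then $S_{V^q}g_q=S_Vg$ and $\|g_q-\Id\|_1\le4^{-q}\|g-\Id\|_1$ for all $q$. So
$h=\sum h^q$ converges in $\UU_T$ and satisfies the stated bound. The continuity
in Lemma~\ref{lem:sew} gives $S_{V+h}=S_Vg$.

By~\eqref{eq:sew}, (a) implies (b). Conversely, if $S\in e^{-iX_V}\SU$, then
$S\in S_V\SU$, and \eqref{eq:exact} gives (a). The set described in (b) is a
group by~\eqref{eq:trotter}, since $\mm_T$ is a vector space and $\SU$ is normal.

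Let $X\in\mm_T$. The operator $E=e^{-iX}-\Id+iX$ is trace class, and
diagonalizing $X$ gives $\det_2(e^{-iX})=e^{-\tr E}$. Since $X$ has zero main
diagonal, $\Delta(e^{-iX})=1$. If (b) holds, then $S-\Id+iX$ is trace class. This
gives (C1), and (C3) by Lemma~\ref{lem:lin}(3). Test (C2) follows
from~\eqref{eq:koch}.

Assume (c). Write $S=e^{-i\Omega}$ with $\Omega$ Hermitian and Hilbert--Schmidt.
As $S-\Id+i\Omega$ is trace class, $\Omega$ has summable main diagonal and
satisfies (C3). By Lemma~\ref{lem:lin}(3), $\Omega=X+K$, where $X\in\mm_T$ and
$K$ has finitely many nonzero diagonals, each of them summable. So $K$ is trace
class, and so is $e^{iX}S-\Id$. Finally
$\det(e^{iX}S)=\Delta(e^{iX})\Delta(S)=1$, which gives (b).

Test (C3) is void for $T\ge\pi$. If $T<T'\le\pi$, choose $V\in\UU_{T'}$ with
$V_1$ essentially unbounded on $(T,T')$. By~\eqref{eq:inv}, $S_V$ fails (C3) for
the time $T$ and $m=1$.
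\end{proof}

\section{Criteria for regular potentials}\label{sec:reg}

The construction above gives no information on regularity. We now show that
finite gates can be produced with any number of space derivatives below one
half, and that they cannot be produced with one half.

\subsection{Below one half}

Let $Q_R$ be the orthogonal projection onto the $e_k$ with $|k|\ge R$. For
$\lambda\ge1$ we measure errors by
\[
\|K\|_{(\lambda)}=\sup_{R\ge0}\,(1+R/\lambda)^{3/2}\|Q_RK\|_2 .
\]
For bounded $B$ and for $\Lambda\ge\lambda$,
\begin{equation}\label{eq:P1}
\|KB\|_{(\lambda)}\le\|K\|_{(\lambda)}\|B\|,\qquad
\|K\|_{(\lambda)}\le(\Lambda/\lambda)^{3/2}\|K\|_{(\Lambda)} .
\end{equation}
If $B$ has bandwidth $2\lambda$, then $Q_RB=Q_RBQ_{(R-2\lambda)_+}$. Hence
$\|BK\|_{(\lambda)}\le6\|B\|\|K\|_{(\lambda)}$ and
\begin{equation}\label{eq:P2}
\|e^{iB}K\|_{(\lambda)}\le e^{6\|B\|}\|K\|_{(\lambda)} .
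\end{equation}
Splitting the rows into dyadic blocks gives, for $R\ge\lambda$,
\begin{equation}\label{eq:P3}
\|Q_RK\|_1\le CR^{1/2}(\lambda/R)^{3/2}\|K\|_{(\lambda)},\qquad
\|K\|_1\le C\lambda^{1/2}\|K\|_{(\lambda)} .
\end{equation}

\begin{lem}\label{lem:trunc}
Let $g\in\SU$ with $\|g-\Id\|_{(\lambda)}\le\kappa$. Let $\lambda'\ge\lambda$ be
such that $\kappa'=(\lambda/\lambda')^{3/2}\kappa\le1$. There is a Hermitian
matrix $K$ supported in $|j|,|k|<\lambda'$ with $\tr K\in2\pi\ZZ$ and
\[
|\tr K|\le C_0\lambda^{1/2}\kappa,\qquad\|K\|_2\le C_0\kappa,\qquad
\|g-e^{-iK}\|_{(\lambda')}\le C_0\kappa',
\]
where $C_0$ is an absolute constant.
\end{lem}

\begin{proof}
Write $g=e^{-i\Omega}$ with $\|\Omega\|\le\pi$. Then $\Omega=(g-\Id)B$ with
$\|B\|\le\pi/2$, so $\|\Omega\|_{(\lambda)}\le2\kappa$. Also
$\tr\Omega\in2\pi\ZZ$. Let $Q=Q_{\lambda'}$ and $P=\Id-Q$, and let
$r\ge\lambda'$ be the rank of $P$. Put
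\[
K=P\Omega P+r^{-1}\tr(Q\Omega)P .
\]
Then $\tr K=\tr\Omega$, which is bounded by~\eqref{eq:P3}. Each term of
$\Omega-K=Q\Omega+P\Omega Q-r^{-1}\tr(Q\Omega)P$ has $(\lambda')$-norm at most
$C\kappa'$; for the last term use~\eqref{eq:P3}. In particular
$\|K\|_2\le C\kappa$ and $\|K\|\le C$. Apply \eqref{eq:P1} and~\eqref{eq:P2} to
$g-e^{-iK}=-i\int_0^1e^{-iuK}(\Omega-K)e^{-i(1-u)\Omega}du$.
\end{proof}

To a finite matrix $Z$ we attach the wave that is resonant with its entries,
\[
W_Z(t,x)=\sum_{j,k}Z_{jk}\,e^{i(j-k)x-i(j^2-k^2)t}.
\]
Note that $W_{Z^*}=\overline{W_Z}$. Fix $\chi_0\in C_c^\infty(0,1)$, nonnegative
and of integral one. The next lemma is a rotating wave approximation that is
valid on all levels at once.

\begin{lem}\label{lem:rwa}
Let $J=[a,a+\tau]$ and $\chi(t)=\tau^{-1}\chi_0((t-a)/\tau)$. Let $Z$ be
Hermitian with $\|Z\|_2\le6$. Assume that $Z_{jk}=0$ unless $|j|,|k|\le\Lambda$
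and $|j-k|\ge M$, where $\Lambda\ge1$ and $M\tau\ge1$. Put $h=\chi W_Z$ and
\[
\alpha=\|Z\|_2+\int_J\|h(t)\|_\infty\,dt .
\]
Then $\alpha\le C\Lambda^{1/2}\|Z\|_2$, $S_h(J)\in\SU$, and for every integer
$p\ge2$
\[
\|S_h(J)-e^{-iZ}\|_{(\Lambda)}\le
C_p\|Z\|_2\Bigl(\frac\alpha{M\tau}+\frac1{(M\tau)^p}\Bigr).
\]
\end{lem}

\begin{proof}
The exponentials in the mode $m$ of $W_Z$ are orthogonal on any interval of
length $\pi/|m|\le\pi\tau$. So
$\int_J\|W_Z(t)\|_{L^2}^2dt\le C\tau\|Z\|_2^2$. Since $h$ has degree at most
$2\Lambda$ in $x$, the bound on $\alpha$ follows.

Let $b=a+\tau$ and $Y(t)=\int_a^t(\widetilde h-\chi Z)\,dt'$. This Hermitian
operator has bandwidth $2\Lambda$, and
\[
Y(t)_{k+m,k}=\sum_{l\ne k}Z_{l+m,l}\,\phi_t\bigl(2m(k-l)\bigr),\qquad
\phi_t(\omega)=\int_a^t\chi(t')e^{i\omega t'}dt' .
\]
Integration by parts gives
\[
\phi_t(\omega)=\frac{\chi(t)e^{i\omega t}}{i\omega}+O(|\tau\omega|^{-2}),\qquad
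|\phi_b(\omega)|\le C_p|\tau\omega|^{-p}.
\]
Put $y=\|Z\|_2/(M\tau)$ and $z_m=\sum_l|Z_{l+m,l}|$, so that
$\sum z_m^2\le3\Lambda\|Z\|_2^2$. By Hilbert's inequality, convolution with
$(e^{in\beta}/n)_{n\ne0}$ has norm at most $\pi$ on $\ell^2$ for real $\beta$.
Using this and Young's inequality on each diagonal, we obtain
\begin{equation}\label{eq:Y}
\|Y(t)\|_2\le Cy,\qquad\|Y(b)\|_{(\Lambda)}\le C_p\|Z\|_2(M\tau)^{-p}.
\end{equation}
For the second bound note that, when $R\ge10\Lambda$, only terms with
$|k-l|\ge R/2$ enter $Q_RY(b)$. Its diagonal $m$ therefore has $\ell^2$ norm at
most $C_pz_m(M\tau)^{-p}R^{-3/2}$.

We claim that
\begin{equation}\label{eq:Yh}
\|[Y,Z]\|_{(\Lambda)}\le Cy\|Z\|_2,\qquad
\|[Y,\widetilde h]\|_{(\Lambda)}\le Cy\|h(t)\|_\infty .
\end{equation}
The values $R\le10\Lambda$ are covered by~\eqref{eq:Y}. Let $R>10\Lambda$. Then
$Q_R[Y,Z]=0$ and $Q_R[Y,\widetilde h]=Q_R[YQ_{R/2},\widetilde h]$. For
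$|k|\ge R/2$ and $|l|\le\Lambda$ we have $(k-l)^{-1}=k^{-1}+O(\Lambda k^{-2})$, so
\[
Y_{k+m,k}=\frac{\widetilde h_{k+m,k}}{2imk}
+O\Bigl(\frac{\Lambda z_m}{M\tau k^2}\Bigr).
\]
Thus $YQ_{R/2}=\widetilde\eta f+Y_1$, where $\eta=\sum_mh_me_m/(2im)$,
$f=D^{-1}Q_{R/2}$, and
\[
\|\widetilde\eta f\|_2\le Cy(\Lambda/R)^{1/2},\qquad
\|Y_1\|_2\le Cy(\Lambda/R)^{3/2}.
\]
The operators $\widetilde\eta(t)$ and $\widetilde h(t)$ commute and have
bandwidth $2\Lambda$. Hence
\[
Q_R[\widetilde\eta f,\widetilde h]=Q_R\widetilde\eta\,[f,\widetilde h]
=-Q_R\widetilde\eta f\,[D,\widetilde h]\,f .
\]
Here $\|f\|\le2/R$, and
$\|[D,\widetilde h]\|=\|\partial_xh(t)\|_\infty\le2\Lambda\|h(t)\|_\infty$ by
Bernstein's inequality. This proves~\eqref{eq:Yh}.

The unitary operator $\Sigma(t)=e^{iY(t)}S_h([a,t])$ is generated by
\[
e^{iY}\widetilde he^{-iY}-\int_0^1e^{iuY}(\widetilde h-\chi Z)e^{-iuY}du=\chi Z+E,
\]
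where
\[
E=i\int_0^1e^{iuY}\bigl[Y,\,u\widetilde h+(1-u)\chi Z\bigr]e^{-iuY}du .
\]
To check this identity, differentiate
$e^{iuY}(u\widetilde h+(1-u)\chi Z)e^{-iuY}$ in $u$. By \eqref{eq:P1},
\eqref{eq:P2} and~\eqref{eq:Yh}, $\int_J\|E\|_{(\Lambda)}dt\le Cy\alpha$.
Duhamel's formula
\[
\Sigma(b)-e^{-iZ}=-i\int_Je^{-iZ\int_t^b\chi}\,E(t)\Sigma(t)\,dt
\]
then gives $\|\Sigma(b)-e^{-iZ}\|_{(\Lambda)}\le Cy\alpha$. The difference
$S_h(J)-\Sigma(b)$ is $Y(b)$ times a contraction, so it is bounded
by~\eqref{eq:Y}.

Finally $X_h(J)=Z+Y(b)$ is trace class by~\eqref{eq:P3} and has zero main
diagonal. So $S_h(J)\in\SU$ by~\eqref{eq:sew}.
\end{proof}

The following lemma is one step of the iteration.

\begin{lem}\label{lem:step}
Let $0<\ve\le1/100$. There are $A>1$ and $\lambda_*$ with the following property.
Let $\lambda\ge\lambda_*$, let $\lambda^{-3/2}\le\kappa\le\lambda^{-3/4}$, and let
$g\in\SU$ satisfy $\|g-\Id\|_{(\lambda)}\le\kappa$. On any interval $J$ of length
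$\lambda^{-\ve}$ there is a smooth real potential $h$ of mean zero, vanishing near
the ends of $J$ and of degree at most $\lambda^{1+3\ve}$ in $x$, such that
$S_h(J)\in\SU$ and
\[
\|gS_h(J)^{-1}-\Id\|_{(A\lambda)}\le A^{-3/2+\ve}\kappa,\qquad
\|h\|_\infty\le\lambda^{3\ve}\bigl(\lambda\kappa+\lambda^{1/4}\kappa^{1/2}\bigr).
\]
\end{lem}

\begin{proof}
Fix $A>1$ with $A^\ve\ge2C_0$. From now on constants may depend on $\ve$ and $A$,
and $\lambda$ is large. Take $K$ from Lemma~\ref{lem:trunc} with
$\lambda'=A\lambda$. Its trace lies in $2\pi\ZZ$ and is $O(\lambda^{-1/4})$, so it
is zero. By~\eqref{eq:P1}, the first inequality will follow once we have
\begin{equation}\label{eq:goal}
\|S_h(J)-e^{-iK}\|_{(\lambda')}\le C\lambda^{-1/8+5\ve}\kappa .
\end{equation}

\emph{Decomposition of $K$.} Let $M=\lceil\lambda^{2\ve}\rceil$ and
$\delta=\lambda^{1/2+\ve}\kappa\le\lambda^{-1/4+\ve}$. Write $K=K_0+K_1$, where
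$K_0$ contains the entries with $|j-k|<M$. Let $K_-$ be the diagonal matrix with
entries $\sum_j|(K_0)_{jk}|$, and let $K_+=K_0+K_-$. Both are nonnegative, by
diagonal dominance, and they have the same trace. By Cauchy--Schwarz,
\[
\|K_\pm\|_2\le C\lambda^\ve\kappa,\qquad\sum_{j,k}|(K_\pm)_{jk}|\le C\delta .
\]
Let $r\le3\lambda'$ be the dimension of
$\mathcal E=\operatorname{span}\{e_k:|k|<\lambda'\}$. The discrete Fourier
transform of an eigenbasis of $K_\pm$ is an orthonormal basis
$u^\pm_1,\dots,u^\pm_r$ of $\mathcal E$ in which $K_\pm$ has constant diagonal.
Introduce the auxiliary levels $n_\nu=2\lceil\lambda'\rceil+\nu M$ for
$1\le\nu\le r$, and put $\Lambda=n_r\le C\lambda^{1+2\ve}$. With signs
$\xi^\pm_\nu$ to be chosen, set
\[
B_\pm=\sum_\nu\xi^\pm_\nu\,e_{n_\nu}\bigl(K_\pm^{1/2}u^\pm_\nu\bigr)^* .
\]
Then $B_\pm^*B_\pm=K_\pm$, so $\|B_\pm\|^2\le C\lambda^\ve\kappa$ and
$\|B_\pm\|_2^2\le C\delta$. The matrices $B_\pm B_\pm^*$ live on the auxiliary
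levels and have the same main diagonal. Therefore
\[
Z_9=K_1+B_+B_+^*-B_-B_-^*
\]
has no entries with $|j-k|<M$. It satisfies $\|Z_9\|_2\le C\lambda^\ve\kappa$, and
\begin{equation}\label{eq:dec}
K=Z_9+[B_+^*,B_+]-[B_-^*,B_-].
\end{equation}

\emph{Choice of the signs.} Let $v=\sum_{|k|<\lambda'}e^{-ikx+ik^2t}e_k$, a vector
depending on the parameters $(t,x)$. Then
\[
W_{B_\pm}(t,x)=\sum_\nu\xi^\pm_\nu\,e^{in_\nu x-in_\nu^2t}\,
\langle K_\pm^{1/2}u_\nu^\pm,v\rangle .
\]
The squared moduli of the terms add up to $\langle v,K_\pm v\rangle\le C\delta$.
We use the argument of Salem and Zygmund~\cite{Ka}. The function $W_{B_\pm}$ is a
trigonometric polynomial in $(t,x)$ of degree at most $2\Lambda^2$. By Bernstein's
inequality its supremum is at most twice its maximum on a fixed grid of
$C\Lambda^4$ points. For independent random signs, Hoeffding's inequality and a
union bound over the grid show that some choice satisfies
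\begin{equation}\label{eq:flat}
\|W_{B_\pm}\|_\infty\le C(\delta\log\lambda)^{1/2}.
\end{equation}

\emph{Nine pulses.} For $B=B_\pm$ put $Z'=(B+B^*)/\sqrt2$ and
$Z''=(B-B^*)/(i\sqrt2)$. Then $[B^*,B]=i[Z',Z'']$, and
\[
\bigl\|e^{-iZ''}e^{-iZ'}e^{iZ''}e^{iZ'}-\Id+i[B^*,B]\bigr\|_2\le C\|B\|^2\|B\|_2 .
\]
Use these four factors for $B_+$, and the same four with $Z'$ and $Z''$ exchanged
for $B_-$. Call the eight factors $e^{-iZ_1},\dots,e^{-iZ_8}$, from right to left.
All matrices involved are supported in $|j|,|k|\le\Lambda$, so \eqref{eq:dec} gives
\begin{equation}\label{eq:nine}
\|e^{-iZ_9}\cdots e^{-iZ_1}-e^{-iK}\|_{(\Lambda)}
\le C\bigl(\lambda^\ve\kappa\,\delta^{1/2}+\lambda^{2\ve}\kappa^2\bigr)
\le C\lambda^{-1/8+2\ve}\kappa .
\end{equation}
Cut $J$ into nine intervals of length $\tau=\lambda^{-\ve}/9$. On the $\nu$-th, let
$h$ be the pulse of Lemma~\ref{lem:rwa} for $Z_\nu$, and take $p\ge1/\ve$.

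For $\nu\le8$ the entries of $Z_\nu$ have $|j-k|\ge\lambda$, and
$\alpha\le C(\delta\log\lambda)^{1/2}$ by~\eqref{eq:flat}. As
$\kappa\ge\lambda^{-3/2}$, the error in Lemma~\ref{lem:rwa} is at most
\[
C\delta(\log\lambda)^{1/2}\lambda^{-1+\ve}+C\lambda^{-p(1-\ve)}
\le C\lambda^{-1/2+3\ve}\kappa .
\]
For $\nu=9$ we have $M\tau\ge\lambda^\ve/9$ and
$\alpha\le C\Lambda^{1/2}\|Z_9\|_2\le C\lambda^{-1/4+2\ve}$. The error is at most
$C\lambda^{-1/4+2\ve}\kappa$.

Telescope the product, keeping the factors $e^{-iZ_\nu}$ to the left of each error.
By \eqref{eq:P1} and~\eqref{eq:P2}, the final bound in~\eqref{eq:nine} also holds
for $S_h(J)-e^{-iK}$. Passing from $\Lambda$ to $\lambda'$ costs a factor
$C\lambda^{3\ve}$, and~\eqref{eq:goal} follows.

The matrix $Z_9$ has at most $2r^2$ nonzero entries, so
$\|W_{Z_9}\|_\infty\le C\lambda^{1+\ve}\kappa$. Together with~\eqref{eq:flat} and
$\|\chi\|_\infty\le C\lambda^\ve$, this gives the bound on $\|h\|_\infty$. The
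degree of $h$ in $x$ is at most $2\Lambda$.
\end{proof}

\begin{thm}\label{thm:holder}
Let $T>0$ and $0<s<1/2$. Let $g\in\SU$ satisfy $\|Q_R(g-\Id)\|_2=O(R^{-3/2})$ as
$R\to\infty$; for instance, let $g$ be a finite gate. Then $g=S_V$ for some
$V\in\UU_T\cap C([0,T];C^s(\TT))$ that vanishes at $t=0$ and $t=T$.
\end{thm}

\begin{proof}
Fix $0<\ve\le1/100$ with $s+5\ve<1/2$. Say that an operator is realized on an
interval $J$ if it equals $S_V(J)$ for a real mean-zero $V\in C(J;C^s)$ vanishing
at both ends. Realizations on adjacent intervals can be concatenated.

\emph{Targets near the identity.} Let $g\in\SU$ with
$\|g-\Id\|_{(\lambda_0)}\le\lambda_0^{-3/4}$ for some $\lambda_0\ge\lambda_*$. Put
$\lambda_q=A^q\lambda_0$ and $\kappa_q=A^{(-3/2+\ve)q}\lambda_0^{-3/4}$. Then
$\lambda_q^{-3/2}\le\kappa_q\le\lambda_q^{-3/4}$. Starting from $g_0=g$, apply
Lemma~\ref{lem:step} on consecutive intervals $J_q$ of length $\lambda_q^{-\ve}$.
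We obtain pulses $h^q$ with
\[
g=g_{q+1}S_{h^q}(J_q)\cdots S_{h^0}(J_0),\qquad
\|g_q-\Id\|_{(\lambda_q)}\le\kappa_q\to0 .
\]
We have $\|h^q\|_\infty\le C\lambda_q^{-1/2+4\ve}$ with $C$ independent of $q$. By
Bernstein's inequality,
\[
\sup_t\|h^q(t)\|_{C^s}\le C\lambda_q^{s(1+3\ve)-1/2+4\ve}.
\]
The exponent is less than $s+6\ve-1/2$; we take $\ve$ small enough that this is
negative too. Then $V=\sum h^q$, extended by zero, is continuous with values in
$C^s$. It realizes $g$ on any interval of length at least
$\lambda_0^{-\ve}/(1-A^{-\ve})$.

\emph{Finite gates.} By Lemma~\ref{lem:su2}, a finite gate $g$ is a product of $N$
factors $e^{-iZ(w_\nu,e_n)}$ for every large $n$. The number $N$ and the
trigonometric polynomials $w_\nu$ do not depend on $n$, and $\|w_\nu\|\le4$. Given
$J$, cut its first half into $N$ equal parts and apply Lemma~\ref{lem:rwa} on each,
with $\Lambda=n$ and $M=n/2$. Here $\alpha$ is bounded independently of $n$. The
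resulting operator $S\in\SU$ satisfies $\|gS^{-1}-\Id\|_{(n)}\le C/n$. For large
$n$, the first part of the proof realizes $gS^{-1}$ on the second half of $J$.

\emph{General targets.} The hypothesis says that $\|g-\Id\|_{(1)}<\infty$.
Lemma~\ref{lem:trunc} with $\lambda=1$ gives a finite gate $e^{-iK}$ with
$\|ge^{iK}-\Id\|_{(\lambda')}\le C\lambda'^{-3/2}$. Take $\lambda'$ large. Realize
$e^{-iK}$ on $[0,T/2]$ and $ge^{iK}$ on $[T/2,T]$.
\end{proof}

\subsection{At and above one half}

A smooth pulse shifts the phase of a high level $k$ by about $-\|V\|^2/4k^2$,
whatever its shape. For smooth periodic potentials this is classical: $\|V\|^2$ is
one of the Kadomtsev--Petviashvili integrals, which appear in the high energy
expansion of the Floquet multipliers~\cite{Kr}. We show that an averaged form
survives with half a derivative in space and no regularity in time. The minors we
use are finite analogues of the tau functions of~\cite{SW}.

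\begin{thm}\label{thm:rigid}
Let $V\in\UU_T\cap L^2(0,T;H^{1/2}(\TT))$ and $S=S_V$. The minors
$d_r=\det(S_{jk})_{r\le j,k<2r}$ tend to $1$, and
\begin{equation}\label{eq:fluence}
\|V\|^2=-\lim_{R\to\infty}\frac8{\log R}\sum_{r=r_0}^R\arg d_r ,
\end{equation}
where $\arg$ is the principal argument and $r_0$ is any large integer. If $V\ne0$,
it follows that
\begin{enumerate}
\item $S^{-1}$ is not attained, in any time, by a potential in $L^2_tH^{1/2}_x$;
\item $\|Q_R(S-\Id)\|_2$ is not $o(R^{-3/2})$; in particular $S$ is not a finite
gate.
\end{enumerate}
\end{thm}

\begin{proof}
We drop the index $V$ and put
\[
\|K\|_*^2=\sum_{j,k}(1+|j-k|)|K_{jk}|^2,\qquad
v_I^2=\sum_m(1+|m|)\int_I|V_m|^2dt .
\]
The norm $\|\cdot\|_*$ is submultiplicative, and $\|X(I)\|_*\le C_Tv_I$ by
Lemma~\ref{lem:lin}. Let $I^-$ and $I^+$ be the earlier and later halves of $I$.

\emph{A weighted estimate.} The proof of Lemma~\ref{lem:comm} also gives
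\[
\|[X(I^+),X(I^-)]\|_*\le C_T|I|^{1/6}v_I^2 .
\]
Indeed, the high modes contribute at most $C_T|I|^{1/6}v_I$ to $\|X(I^\pm)\|_*$.
The commutator of the low parts has trace norm at most $C|I|^{1/3}v_I^2$ and
bandwidth $2|I|^{-1/3}$.

We claim that $\|S^p(I)-e^{-iX(I)}\|_*\le C_1|I|^{1/6}v_I^2$ for all $p$ and all
$I$ with $v_I\le v_*$. This is trivial for $p=0$. Since
$S^{p+1}(I)=S^p(I^+)S^p(I^-)$, formula~\eqref{eq:F} and the claim for $p$ give the
claim for $p+1$ with the constant
\[
2^{-1/6}C_1\bigl(1+C_Tv_*+C_1T^{1/6}v_*^2\bigr)+C_T .
\]
This is at most $C_1$ if $C_1$ is large and then $v_*$ small. Let $p\to\infty$
using Fatou's lemma. Any $I\subset[0,T]$ can be cut into a bounded number of
intervals to which the claim applies. Hence, with constants depending on $V$,
\begin{equation}\label{eq:star}
\|S(I)-\Id\|_*\le Cv_I,\qquad\|S(I)-\Id+iX(I)\|_*\le Cv_I^2 .
\end{equation}

\emph{Near additivity of the phases.} Let $P_r$ project onto the $e_k$ with
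$r\le k<2r$, and let $P_r^\perp=\Id-P_r$. Given $j$ and $k$, there are at most
$|j-k|$ values of $r$ for which $[r,2r)$ contains $j$ and not $k$. So, for all
$K,K'$,
\begin{equation}\label{eq:cut}
\sum_r\|P_rKP_r^\perp\|_2\,\|P_r^\perp K'P_r\|_2\le\|K\|_*\|K'\|_* .
\end{equation}
By Lemma~\ref{lem:sew} the operators $S(I)-\Id$ form a compact set for
$\|\cdot\|_2$. Choose $r_0$ so that their products with $P_r$, on either side, have
Hilbert--Schmidt norm at most $1/10$ for $r\ge r_0$. For such $r$ define, on the
range of $P_r$,
\[
\vartheta_r(I)=\im\tr\log\bigl(P_rS(I)P_r\bigr),
\]
with the logarithm given by its power series. Then
\begin{equation}\label{eq:log}
\bigl|\tr\log(P_rS(I)P_r)\bigr|\le|\tr P_r(S(I)-\Id)|+\|P_r(S(I)-\Id)\|_2^2 .
\end{equation}
By (C1) it follows that $d_r\to1$, and that $\vartheta_r([0,T])=\arg d_r$ for
large $r$.

Put $a_\pm=P_rS(I^\pm)P_r$, $b=P_rS(I^+)P_r^\perp$ and $c=P_r^\perp S(I^-)P_r$. Then
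\[
P_rS(I)P_r=a_+\bigl(\Id+a_+^{-1}bc\,a_-^{-1}\bigr)a_- .
\]
The three factors are within $1/10$ of the identity, so $\tr\log$ is additive over
them. As $\|a_\pm-\Id\|$ and $\|b\|$ are $O(v_I)$,
\[
\vartheta_r(I)-\vartheta_r(I^+)-\vartheta_r(I^-)
=\im\tr(bc)+O\bigl(v_I\|b\|_2\|c\|_2\bigr).
\]
Let $\Theta(I)=\sum_{r=r_0}^R\vartheta_r(I)$ and $\Phi=\sum_{r=r_0}^RP_r$. Sum over
$r$, using \eqref{eq:star}, \eqref{eq:cut} and the fact that
$\tr(P_rX(I^+)P_rX(I^-))$ is real. Uniformly in $R$ we get
\begin{equation}\label{eq:add}
\Theta(I)-\Theta(I^+)-\Theta(I^-)=-\im\tr\bigl(\Phi X(I^+)X(I^-)\bigr)+O(v_I^3),
\end{equation}
and the main term on the right has modulus at most $C_Tv_I^2$. The quadratic form
in $V$
\[
q_R(I)=-\im\sum_k\Phi_{kk}\iint_{s<t,\ s,t\in I}
\langle\widetilde V(t)e_k,\widetilde V(s)e_k\rangle\,ds\,dt
\]
satisfies~\eqref{eq:add} with no remainder.

\emph{Reduction to the quadratic form.} For short intervals we use
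\begin{equation}\label{eq:short}
|q_R(I)|\le R^2|I|\,v_I^2,\qquad|\Theta(I)|\le CR^2|I|^{1/6}v_I^2 .
\end{equation}
The first bound follows from $\|\widetilde V(t)e_k\|=\|V(t)\|_{L^2}$, which also
gives $\|X(I)P_r\|_2^2\le r|I|v_I^2$. For the second, replace $S(I)$ by
$e^{-iX(I)}$ in~\eqref{eq:log} by means of~\eqref{eq:sew}. Since $X(I)$ has zero
main diagonal, both resulting terms are at most $\|X(I)P_r\|_2^2$.

Sum~\eqref{eq:add} over the dyadic subintervals of $[0,T]$ of generations less than
$p=\lceil12\log_2R\rceil$. By~\eqref{eq:short}, the intervals of generation $p$
contribute $O(1)$ in total, to $\Theta$ and to $q_R$. The remainders of generation
$n$ add up to $O(\max v_I)$, the maximum being over that generation, and this tends
to zero as $n\to\infty$. Hence
\[
\Theta([0,T])=q_R([0,T])+o(\log R),\qquad
|q_R([0,T])|\le C_T\,v_{[0,T]}^2\log R .
\]
The second bound holds for all potentials of our class with the same constant. So
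the quadratic forms $q_R/\log R$ are equicontinuous, and it suffices to find their
limit on a dense set.

Let $V$ have finitely many modes, each in $C_c^\infty(0,T)$. With
$\omega_m=m^2+2km$,
\[
\langle\widetilde V(t)e_k,\widetilde V(s)e_k\rangle
=\sum_m\overline{V_m(t)}V_m(s)e^{i\omega_m(s-t)} .
\]
Integrating by parts in $s$, the coefficient of $\Phi_{kk}$ in $q_R([0,T])$ is, for
large $k$,
\[
\sum_m\Bigl(\frac1{\omega_m}\int|V_m|^2
-\frac1{\omega_m^2}\im\int\overline{V_m}V_m'\Bigr)+O(k^{-3}).
\]
Pair $m$ with $-m$. The first integral is even in $m$, and
$\omega_m^{-1}+\omega_{-m}^{-1}=2/(m^2-4k^2)$. The imaginary part of the second is
odd in $m$, and $\omega_m^{-2}-\omega_{-m}^{-2}=O(k^{-3})$. The coefficient is
therefore $-\|V\|^2/4k^2+O(k^{-3})$. Its sum over $r\le k<2r$ is
$-\|V\|^2/8r+O(r^{-2})$, which proves~\eqref{eq:fluence}.

The minors of $S^{-1}=S^*$ are $\overline{d_r}$, so \eqref{eq:fluence} would assign
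to $S^{-1}$ a negative fluence. This gives (1). If
$\|Q_R(S-\Id)\|_2=o(R^{-3/2})$, then \eqref{eq:log} and Cauchy--Schwarz give
$\arg d_r=o(1/r)$, hence $V=0$. This gives (2).
\end{proof}

\section{Applications to the planar rotor}\label{sec:appl}

We now translate the criteria into statements about states. The physical
propagator is $U_V(T,0)=e^{-iTH_0}S_V$.

One construction will be used twice. Let $(\phi_n)_{n\le N}$ and
$(\psi_n)_{n\le N}$ be orthonormal families. Choose a space $\mathcal E$ of
dimension $2N+1$ that contains all $\phi_n$ and all $e^{iTH_0}\psi_n$. As
$\dim\mathcal E>N$, there is a unitary $g$, equal to the identity on
$\mathcal E^\perp$, with
\begin{equation}\label{eq:frame}
g\in\SU,\qquad e^{-iTH_0}g\,\phi_n=\psi_n\quad(n\le N),\qquad
\|g-\Id\|_1\le4N+2 .
\end{equation}

\subsection{Density matrix}

A density matrix evolves by $\rho(T)=U_V(T,0)\rho_0U_V(T,0)^*$.

\begin{thm}
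Let $V$ range over $\UU_T$.
\begin{enumerate}
\item Let $T>0$ and let $\rho_0$ have finite rank. Every density matrix unitarily
equivalent to $\rho_0$ is exactly attainable at time $T$.
\item Let $T\ge\pi$ and let $\rho_0$ be diagonal in the basis $(e_k)$, of any rank.
The attainable density matrices are exactly the $W\rho_0W^*$ with $W$ unitary and
$W-\Id$ Hilbert--Schmidt.
\end{enumerate}
\end{thm}

\begin{proof}
For (1), apply \eqref{eq:frame} to matching eigenvectors and use
Theorem~\ref{thm:main}.

In (2) we have $\rho(T)=W\rho_0W^*$ with $W=e^{-iTH_0}S_Ve^{iTH_0}$, and $W-\Id$ is
Hilbert--Schmidt. Conversely, given $W$, write $e^{iTH_0}We^{-iTH_0}=e^{-i\Omega}$
with $\Omega$ Hermitian and Hilbert--Schmidt. Let $\Omega_0$ be its diagonal part.
Since $T\ge\pi$, $\Omega-\Omega_0\in\mm_T$. So
$e^{-i\Omega}e^{i\Omega_0}\in\Reach_T$, by~\eqref{eq:trotter} and
Theorem~\ref{thm:main}. The factor $e^{i\Omega_0}$ commutes with $\rho_0$.
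\end{proof}

Part (2) applies to the thermal states $\rho_0=e^{-\beta H_0}/\tr e^{-\beta H_0}$,
and shows that the finite rank in (1) is needed. The boosted state
$e^{ix}\rho_0e^{-ix}$ is not attainable in any time, since $We_k$ would have to be
orthogonal to $e_k$ for every $k$.

\subsection{Wave function}

\begin{thm}
Let $T>0$, and let $(\phi_n)_{n\le N}$ and $(\psi_n)_{n\le N}$ be orthonormal in
$L^2(\TT)$. There is $V\in\UU_T$ with $U_V(T,0)\phi_n=\psi_n$ for all $n\le N$ and
$\|V\|^2\le CN/T$, where $C$ is absolute. If all these vectors lie in
$H^{3/2}(\TT)$ and $0<s<1/2$, the transfer can also be made with
$V\in C([0,T];C^s(\TT))$.
\end{thm}

\begin{proof}
Combine \eqref{eq:frame} with~\eqref{eq:exact}. In the second case choose
$\mathcal E\subset H^{3/2}$. Then $\|Q_R(g-\Id)\|_2=O(R^{-3/2})$, and
Theorem~\ref{thm:holder} applies.
\end{proof}

If a pulse is repeated with period $T$, the long time behavior of wave functions is
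governed by the spectrum of $U_V(T,0)$. For smooth periodic potentials this spectrum
has no absolutely continuous part~\cite{Ho}. For square integrable potentials every
spectral type occurs.

\begin{thm}
Let $T>\pi$ with $T/\pi$ irrational. A unitary operator $W$ on a separable Hilbert
space is unitarily equivalent to $U_V(T,0)$ for some $V\in\UU_T$ if and only if its
spectrum is the whole unit circle.
\end{thm}

\begin{proof}
The numbers $e^{-iTk^2}$ are dense in the circle, by Weyl's equidistribution
theorem. Since $U_V(T,0)-e^{-iTH_0}$ is compact, the condition is necessary.

Conversely, write $W=e^{-i\Omega}$ with $\Omega$ bounded and Hermitian. By the
Weyl--von Neumann theorem~\cite[Ch.~X]{Kato}, $\Omega=\Omega_0+K$, where $\Omega_0$
is diagonal in some orthonormal basis and $K$ is Hermitian and Hilbert--Schmidt.
Move the diagonal of $K$ into $\Omega_0$. The eigenvalues of $e^{-i\Omega_0}$ are
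dense in the circle, since $W-e^{-i\Omega_0}$ is compact. By Duhamel's formula,
$S'=e^{i\Omega_0}W$ differs from
$\Id-i\int_0^1e^{iu\Omega_0}Ke^{-iu\Omega_0}du$ by a trace class operator. So $S'$
satisfies (C1) in this basis. By multiplicativity $\Delta(S')=e^{i\beta}$ with
$\beta$ real, and this number does not depend on the ordering of the basis.

We match the basis vectors with the $e_k$, one pair at a time, alternately treating
the first unmatched vector on each side. Let $e^{i\eta_\nu}$ be the ratio of the
eigenvalue of $e^{-i\Omega_0}$ to that of $e^{-iTH_0}$ in the $\nu$-th pair. By
density, the partner can be chosen so that
$|\eta_1+\dots+\eta_\nu+\beta|\le2^{-\nu}$. Then $\sum|\eta_\nu|<\infty$ and
$\sum\eta_\nu=-\beta$. After this identification of the two bases,
$e^{iTH_0}W=\operatorname{diag}(e^{i\eta_\nu})S'$ satisfies (C1) and (C2). It
belongs to $\Reach_T$ by Theorem~\ref{thm:main}.
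\end{proof}

\begin{rem}
Since~\cite{T} asks no regularity of the functionals, Theorem~\ref{thm:holder} can
be put in terms of one scalar control, though with an artificial coupling. The closed
ball of radius $n$ in $C^{1/4}(\TT;\RR)$ is compact and convex in $C(\TT)$. By the
Hahn--Mazurkiewicz theorem it is a continuous image of an interval. So there is a
continuous map $F:[0,\infty)\to C(\TT;\RR)$ such that $F([0,n])$ contains this ball
for every integer $n\ge1$. For $V\in C([0,T];C^{1/4})$, the function
$\epsilon(t)=\min\{e:F(e)=V(t)\}$ is bounded and lower semicontinuous. Hence the
single Hamiltonian $H_0+F(\epsilon(t))$ realizes every finite gate exactly, in every
time, with a bounded measurable $\epsilon$.
\end{rem}

\begin{rem}
The reversibility behind the finite dimensional criterion thus holds exactly for the
untruncated rotor with square integrable potentials, and it fails for every nonzero
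pulse in $L^2_tH^{1/2}_x$. On the H\"older scale, nontrivial finite gates are
attainable for $s<1/2$ and not for $s>1/2$, because then $C^s\subset H^{1/2}$. The
class $C^{1/2}$ itself is not decided here, and the proofs are specific to the
circle.
\end{rem}

\begin{thebibliography}{99}

\bibitem{BMS} J.~M. Ball, J.~E. Marsden, M.~Slemrod, \emph{Controllability for
distributed bilinear systems}, SIAM J. Control Optim. 20 (1982).

\bibitem{B} K.~Beauchard, \emph{Local controllability of a 1-D Schr\"odinger
equation}, J. Math. Pures Appl. 84 (2005).

\bibitem{BL} K.~Beauchard, C.~Laurent, \emph{Local controllability of 1D linear and
nonlinear Schr\"odinger equations with bilinear control}, J. Math. Pures Appl. 94
(2010).

\bibitem{BP} K.~Beauchard, E.~Pozzoli, \emph{Examples of small-time controllable
Schr\"odinger equations}, arXiv:2407.05698.

\bibitem{BCCS} U.~Boscain, M.~Caponigro, T.~Chambrion, M.~Sigalotti, \emph{A weak
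spectral condition for the controllability of the bilinear Schr\"odinger equation
with application to the control of a rotating planar molecule}, Comm. Math. Phys.
311 (2012).

\bibitem{BCC} N.~Boussa\"id, M.~Caponigro, T.~Chambrion, \emph{On the
controllability in projections for linear quantum systems}, arXiv:2404.08290.

\bibitem{CET} P.~Constantin, W.~E, E.~S. Titi, \emph{Onsager's conjecture on the
energy conservation for solutions of Euler's equation}, Comm. Math. Phys. 165
(1994).

\bibitem{Du} A.~Duca, \emph{Simultaneous global exact controllability in projection
of infinite 1D bilinear Schr\"odinger equations}, Dyn. Partial Differ. Equ. 17
(2020).

\bibitem{FPM} D.~Feyel, A.~de La Pradelle, G.~Mokobodzki, \emph{A non-commutative
sewing lemma}, Electron. Commun. Probab. 13 (2008).

\bibitem{FLLS} R.~L. Frank, M.~Lewin, E.~H. Lieb, R.~Seiringer, \emph{Strichartz
inequality for orthonormal functions}, J. Eur. Math. Soc. 16 (2014).

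\bibitem{HR} S.~Hadama, A.~Rout, \emph{Applications of renormalisation to
orthonormal Strichartz estimates and the NLS system on the circle}, preprint.

\bibitem{Ho} J.~S. Howland, \emph{Floquet operators with singular spectrum I, II},
Ann. Inst. H. Poincar\'e Phys. Th\'eor. 50 (1989).

\bibitem{Is} P.~Isett, \emph{A proof of Onsager's conjecture}, Ann. of Math. 188
(2018).

\bibitem{JS} V.~Jurdjevic, H.~J. Sussmann, \emph{Control systems on Lie groups},
J. Differential Equations 12 (1972).

\bibitem{Ka} J.-P. Kahane, \emph{Some Random Series of Functions}, 2nd ed.,
Cambridge University Press, 1985.

\bibitem{Kato} T.~Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed.,
Springer, 1976.

\bibitem{KLS} C.~P. Koch, M.~Lemeshko, D.~Sugny, \emph{Quantum control of molecular
rotation}, Rev. Mod. Phys. 91 (2019).

\bibitem{Kr} I.~M. Krichever, \emph{Spectral theory of two-dimensional periodic
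operators and its applications}, Russian Math. Surveys 44 (1989).

\bibitem{Lam} J.~Lampart, \emph{A remark on the attainable set of the Schr\"odinger
equation}, arXiv:1904.00591.

\bibitem{Mar} F.~Marbach, \emph{Time-iteration methods for controllability},
arXiv:2602.19272.

\bibitem{MN} M.~Morancey, V.~Nersesyan, \emph{Simultaneous global exact
controllability of an arbitrary number of 1D bilinear Schr\"odinger equations},
J. Math. Pures Appl. 103 (2015).

\bibitem{Nak} S.~Nakamura, \emph{The orthonormal Strichartz inequality on torus},
Trans. Amer. Math. Soc. 373 (2020).

\bibitem{Nash} J.~Nash, \emph{$C^1$ isometric imbeddings}, Ann. of Math. 60 (1954).

\bibitem{N} V.~Nersesyan, \emph{Small-time global exact controllability of nonlinear
Schr\"odinger equations on the circle with bilinear controls}, arXiv:2611.29575.

\bibitem{SW} G.~Segal, G.~Wilson, \emph{Loop groups and equations of KdV type},
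Publ. Math. IH\'ES 61 (1985).

\bibitem{Si} B.~Simon, \emph{Trace Ideals and Their Applications}, 2nd ed., Amer.
Math. Soc., 2005.

\bibitem{T} G.~Turinici, \emph{Beyond bilinear controllability: applications to
quantum control}, in Control of Coupled Partial Differential Equations, Internat.
Ser. Numer. Math. 155, Birkh\"auser, 2007.

\end{thebibliography}

\end{document}
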